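# Differential Order of the Gap Probability for Degenerate and Non-Degenerate Real Wishart Ensembles with Generic Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubling the matrix dimensions and the multiplicities of the empirical eigenvalues turns the largest-eigenvalue distribution of the correlated real Wishart model into a small Pfaffian of explicit functions. We show that this simplification does not survive a second endpoint. We study the probability that an interval $(at,bt)$ is free of eigenvalues, for $p$ distinct empirical eigenvalues of multiplicity $l$. Their ratios and $b/a$ are assumed to be algebraically independent. As $p\to\infty$, the least order of a polynomial differential equation in $t$ for this probability is $(1+o(1))3^p$ for $l=1$ and $(1+o(1))4^p$ for every $l\ge2$. The least order of a homogeneous linear equation is exactly $\binom{l+2}{2}^p$. Thus degeneracy raises the order exponentially, and no degeneracy yields a Pfaffian of polynomial size with entries of polynomial order. The upper bound rests on an exact identity that removes a pair of equal empirical eigenvalues. The lower bound comes from a large torus in the differential Galois group.

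## I. Introduction

Wishart's ensemble [1] is the reference model for sample covariance matrices [2]. For complex data, its gap probabilities are determinants of elementary functions, whatever the correlations. For real data, the corresponding group integral is much harder, and many exact results rely on special correlations. Examples are the Pfaffian formulas for the uncorrelated model [3] and their extension to a single spike [4].

We consider real $lp\times ln$ matrices $W$, with $n\ge p$, distributed according to

$$P(W)\propto\exp\Big(-\frac{ln}{2}\operatorname{tr}WW^T(\Lambda^{-1}\otimes 1_l)\Big),\qquad \Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_p)>0 .$$

The $\Lambda_i$ are the empirical eigenvalues and $l$ is their degeneracy. For $0<a<b<\infty$ and $t>0$, our observable is

$$E_l(t)=\operatorname{Prob}\big(WW^T\text{ has no eigenvalue in }(at,bt)\big).\tag{1}$$

The limit $b=\infty$ is the distribution of the largest eigenvalue. Wirtz, Kieburg and Guhr wrote it as an invariant matrix integral containing square roots of determinants [5]. In Ref. [6] they observed that these roots disappear for $l=2$. They obtained a $p\times p$ Pfaffian whose kernel consists of confluent hypergeometric functions and one double integral. Arguing that the spectral statistics are asymptotically independent of $l$, they proposed doubling as a device for other observables too. We ask how far its exact part extends.

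We measure the size of a formula by differential equations. The *order* $\operatorname{ord}f$ of an analytic function is the least $r$ for which a nonzero polynomial in $t,f,f',\dots,f^{(r)}$ vanishes identically. It equals the transcendence degree of $\mathbb C(t,f,f',\dots)$ over $\mathbb C(t)$. Consequently,

$$\operatorname{ord}f\le\operatorname{ord}g_1+\dots+\operatorname{ord}g_m\quad\text{if } f\text{ is algebraic over }\mathbb C(t,g_1,\dots,g_m).\tag{2}$$

Confluent hypergeometric functions and Painlevé transcendents have order at most two, and a quadrature adds at most one. In the complex ensemble, the analogue of (1) is a polynomial in $t$ and $2p$ exponentials, so its order is at most $2p$.

Throughout we assume that

$$\Lambda_2/\Lambda_1,\ \dots,\ \Lambda_p/\Lambda_1,\ b/a\quad\text{are algebraically independent over }\mathbb Q .\tag{3}$$

This holds for almost all parameters. Under this assumption we prove, for all $n\ge p\ge1$,

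$$3^p-5\cdot 8^{p/2}\ \le\ \operatorname{ord}E_1\ \le\ 3^p,\tag{4}$$

$$4^p-5\,(1+\sqrt8)^p\ \le\ \operatorname{ord}E_l\ \le\ 4^p+2p\qquad(l\ge2).\tag{5}$$

Since $\sqrt8<3$, both pairs of bounds are asymptotically sharp. By (2), a Pfaffian formula of size $m$ for $E_l$, with entries and prefactor of order at most $r$, requires $m^2r\ge\operatorname{ord}E_l$. Hence the formula of Ref. [6] has no counterpart of comparable size for a generic finite interval.

Two further results follow under the same assumption. The least order of a homogeneous *linear* equation for $E_l$ over $\mathbb C(t)$ is $\binom{l+2}{2}^p$. Moreover, the functions $E_l(t/l)$ with $l=2,4,6,\dots$ all generate the same differential field over $\mathbb C(t)$, and so do those with $l=3,5,7,\dots$.

Earlier work on differential equations for the real correlated model concerns linear systems for the largest eigenvalue. Muirhead's system has holonomic rank $2^p$ [7,8]. Such a rank gives no lower bound for nonlinear equations, and hence does not exclude a small Pfaffian. We are not aware of an earlier bound like (4) or (5).

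Several of our tools are borrowed. Rösler and de Jeu [9] studied the Dunkl kernel through a first-order system along rays. The closest work to ours is Ref. [10], which uses that system to study the Stokes constants of Itzykson–Zuber integrals. Xu [11] reduced the monodromy of the related dynamical Knizhnik–Zamolodchikov equations to a two-body problem. The use of tori and of specialization to bound differential Galois groups follows Katz [12]. The identity for pairs is an application of equivariant localization [13].

Section II determines the linear equations. Section III removes pairs of degenerate eigenvalues and gives the upper bounds. Section IV proves the lower bounds, and Section V concludes. Appendix A lists the facts from Picard–Vessiot theory that we need.

## II. Linear Differential Equations for the Gap Probability

In Section II A we embed $E_l$ in a space of matrix integrals. Sections II B and II C bound its dimension from above and below. Section II D provides a basis that obeys an explicit first-order system.

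### A. Setting up the matrix integrals

Multiplying $\Lambda$, or the pair $(a,b)$, by a constant only rescales $t$. By (3) we may therefore assume that $a$, $b$ and the numbers $x_i=ln/(2\Lambda_i)$ are algebraically independent. We put

$$(s_0,s_1,s_2)=(0,a,b),\qquad q(\lambda)=\lambda(\lambda-a)(\lambda-b),\qquad I=(0,a)\cup(b,\infty),$$

and $\nu=(ln-lp-1)/2$. We only use that $2\nu$ is an integer and $\nu\ge-1/2$.

Keeping $x_i$ and $\nu$ fixed, we allow arbitrary multiplicities $\mathbf l=(l_1,\dots,l_p)\in\mathbb N_0^p$. Let $N=\sum_i l_i$ and $X=\bigoplus_i x_i1_{l_i}$. For a real symmetric $N\times N$ matrix $S$, let $Q(S)=\det q(S)$. Let $w(S)=(\det S)^\nu$ if the spectrum of $S$ lies in $I$, and $w(S)=0$ otherwise. For a polynomial $P$ in the entries of $S$, define

$$\langle P\rangle_{\mathbf l}(t)=\int P(S)\,w(S)\,e^{-t\operatorname{tr}XS}\,dS .$$

We denote the $\mathbb C(t)$-span of all these functions by $V_{\mathbf l}$, with $V_{\mathbf 0}=\mathbb C(t)$. It is closed under differentiation. The Wishart density gives

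$$E_l(t)=\text{const}\cdot t^{l^2np/2}\,\langle1\rangle_{(l,\dots,l)}(t).\tag{6}$$

A *table* is an array $\kappa=(\kappa_{i\alpha})$ of nonnegative integers, with $1\le i\le p$ and $\alpha\in\{0,1,2\}$, whose row sums are $l_i$. The set of tables is $\mathcal T_{\mathbf l}$. The numbers

$$u_\kappa=\sum_{i,\alpha}\kappa_{i\alpha}x_is_\alpha,\qquad\kappa\in\mathcal T_{\mathbf l},$$

are pairwise distinct. We shall show that

$$\dim V_{\mathbf l}=|\mathcal T_{\mathbf l}|=\prod_i\binom{l_i+2}{2},\tag{7}$$

and that, for every integer $K\ge0$,

$$V_{\mathbf l}\ \text{ is spanned by }\langle Q^K\rangle_{\mathbf l}\text{ and its derivatives.}\tag{8}$$

Together with (6), this gives the least linear order stated in the introduction. It also shows that $\operatorname{ord}E_l$ is the transcendence degree of $\mathbb C(t)(V_{(l,\dots,l)})$ over $\mathbb C(t)$.

### B. Integration by parts

We call a polynomial vector field $\xi(S)$ *admissible* if $\operatorname{tr}(S-s_\alpha)^{-1}\xi(S)$ is a polynomial for each $\alpha$. Then $d_\xi=\operatorname{div}\xi+\nu\operatorname{tr}S^{-1}\xi$ is a polynomial of degree less than $\deg\xi$, and

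$$\int(\xi g+d_\xi\,g)\,w\,dS=0\tag{9}$$

for smooth $g$ which, together with its gradient, decays rapidly on the support of $w$. To see this, insert $|Q|^\zeta$ and integrate by parts for large $\operatorname{Re}\zeta$. Admissibility makes the additional term $\zeta\,\xi Q/Q$ a polynomial. The identity thus extends analytically to $\operatorname{Re}\zeta>0$, and by continuity to $\zeta=0$.

In particular, $t\langle\operatorname{tr}X\xi\rangle=\langle d_\xi\rangle$. Let $\Pi_i$ project onto the $i$th block of $X$. The fields

$$[\Omega,S]\quad(\Omega^T=-\Omega),\qquad \Pi_iS^kq(S)+S^kq(S)\Pi_i\quad(k\ge0)$$

and their polynomial multiples are admissible. The leading parts of $\operatorname{tr}X\xi$ give the entries of $S$ outside the diagonal blocks and the polynomials $\operatorname{tr}\Pi_iS^{k+3}$. If a homogeneous $P$ lies in the ideal generated by these, then $\langle P\rangle$ reduces to integrals of lower degree.

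By averaging we may take $P$ invariant under $\prod_i\mathrm O(l_i)$. Modulo the off-block entries, $P$ is then a symmetric polynomial in the eigenvalues of each diagonal block. The power sums of degrees $3,\dots,l_i+2$ in $l_i$ variables have no common zero except the origin, by Vandermonde's determinant. The quotient of the ring of symmetric polynomials by them therefore has dimension $3\cdot4\cdots(l_i+2)/l_i!=\binom{l_i+2}{2}$. Induction on the degree gives $\dim V_{\mathbf l}\le|\mathcal T_{\mathbf l}|$.

### C. Saddle points

Put $h(S)=\operatorname{tr}XS$, and let $\phi$ be the image of the signed measure $Q^Kw\,dS$ under $h$. Its Laplace transform is $\langle Q^K\rangle$. We show that $\phi$ is not smooth at any $u_\kappa$.

Take a smooth cutoff $\chi$ with $\chi(u_\kappa)=1$ whose support is small and avoids the other $u_{\kappa'}$. The Fourier transform of $\chi\phi$ is

$$\int\chi(h)\,e^{-\imath yh}\,Q^Kw\,dS .\tag{10}$$

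The admissible field $\xi=q(S)^2+[S,[S,X]]$ satisfies

$$\xi h=\operatorname{tr}Xq(S)^2+\|[S,X]\|^2 .$$

This vanishes only if $S$ commutes with $X$ and $q(S)=0$. On the support of $\chi(h)$, such matrices form the $\prod_i\mathrm O(l_i)$-orbit $\mathcal Z$ of a diagonal matrix $D$ whose $i$th block contains $s_\alpha$ exactly $\kappa_{i\alpha}$ times. By repeated use of (9), the contribution to (10) from outside a neighborhood of $\mathcal Z$ decays faster than any power of $y$.

Near $\mathcal Z$ we use tubular coordinates $S=Y+S_0\oplus S_1\oplus S_2$. Here $Y$ lies on the $\mathrm O(N)$-orbit of $D$, and $S_\alpha$ is a small symmetric operator on the $s_\alpha$-eigenspace of $Y$. Absent eigenspaces are omitted. The domain is $(-1)^\alpha S_\alpha>0$. Up to a smooth factor of constant sign, the density is $\prod_\alpha|\det S_\alpha|^{K+\nu\delta_{\alpha0}}$.

Let $X_\alpha>0$ be the compression of $X$ to the same eigenspace. We substitute

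$$S_\alpha=(-1)^\alpha r_\alpha X_\alpha^{-1/2}\Theta_\alpha X_\alpha^{-1/2},\qquad r_\alpha>0,\quad\Theta_\alpha>0,\quad\operatorname{tr}\Theta_\alpha=1,$$

and integrate over the $\Theta_\alpha$. The local part of (10) becomes

$$\pm\int g(Y,r)\prod_\alpha r_\alpha^{\epsilon_\alpha-1}\,e^{-\imath y(\operatorname{tr}XY+r_0-r_1+r_2)}\,dY\,dr ,$$

where $\epsilon_\alpha>0$, the function $g$ is smooth and compactly supported, and $g(Y,0)>0$ on $\mathcal Z$.

At $D$, the Hessian of $\operatorname{tr}XY$ is diagonal in the plane rotations, with entries $-2(X_{jj}-X_{kk})(D_{jj}-D_{kk})$. It is thus nondegenerate transversally to $\mathcal Z$, and its signature is constant along $\mathcal Z$ by symmetry. Stationary phase in $Y$ and the endpoint asymptotics in each $r_\alpha$ [14] show that (10) is asymptotic to $Ce^{-\imath yu_\kappa}y^{-\epsilon}$ for some $\epsilon$. The constant $C$ is a product of phases, the factors $\Gamma(\epsilon_\alpha)$, and a positive integral over $\mathcal Z$. Hence $C\ne0$, and $\phi$ is singular at $u_\kappa$.

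Now let $\sum_{j\le m}t^jP_j(\partial_t)$, with $P_m\ne0$, annihilate $\langle Q^K\rangle$. Then $\sum_j\partial_u^j\big(P_j(-u)\phi\big)=0$, so $\phi$ is smooth wherever $P_m(-u)\ne0$. It follows that $P_m$ vanishes at every $-u_\kappa$, and the operator has order at least $|\mathcal T_{\mathbf l}|$. This proves (7) and (8).

### D. An explicit first-order system

Let $(jk)$ exchange $\lambda_j$ and $\lambda_k$, and consider the Dunkl operators

$$T_j=\partial_{\lambda_j}+\frac12\sum_{k\ne j}\frac{1-(jk)}{\lambda_j-\lambda_k}.$$

We use the following standard properties of the Dunkl kernel $\mathcal E(y,\lambda)$ [15]. It is entire, and it obeys $T_j\mathcal E=y_j\mathcal E$ and $\mathcal E(ty,\lambda)=\mathcal E(y,t\lambda)$. It is invariant under simultaneous permutations of $y$ and $\lambda$. For fixed real $y$, it and its $\lambda$-derivatives are $O(\max_\pi e^{y\cdot\pi\lambda})$, where $\pi$ runs over permutations. Its symmetrization in $\lambda$ is $\int_{\mathrm O(N)}e^{\operatorname{tr}yO\lambda O^T}dO$.

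We abbreviate $\mathcal E=\mathcal E(-tX,\lambda)$. Evaluating $\sum_j\lambda_jT_j\mathcal E$ gives

$$t\partial_t\mathcal E=-t\sum_jX_{jj}\lambda_j\,\mathcal E+\frac12\sum_{j<k}\big((jk)-1\big)\mathcal E .\tag{11}$$

Put $q_\alpha(\lambda)=q(\lambda)/(\lambda-s_\alpha)$, and let $\Delta$ be the Vandermonde determinant. For $\boldsymbol\alpha\in\{0,1,2\}^N$ define

$$f_{\boldsymbol\alpha}(t)=\int_{I^N}\mathcal E\ \prod_jq_{\alpha_j}(\lambda_j)\lambda_j^\nu\ |\Delta(\lambda)|\,d\lambda .$$

This depends only on the table $\kappa$ that counts the letters of $\boldsymbol\alpha$ in each block of $X$, so we also write $f_\kappa$.

We insert (11) and use $\lambda q_\alpha=s_\alpha q_\alpha+q$. In the term containing $q(\lambda_j)$ we replace $-tX_{jj}\mathcal E$ by $T_j\mathcal E$ and integrate by parts. The operator $T_j$ is skew with respect to $|\Delta|\,d\lambda$. No boundary terms arise, because $q(\lambda_j)\lambda_j^\nu$ vanishes at $0,a,b$. The identities

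$$(q\lambda^\nu)'=\lambda^\nu\Big(\nu q_0+\sum_\beta q_\beta\Big),\qquad\frac{q(\lambda)q_\beta(\mu)-q(\mu)q_\beta(\lambda)}{\lambda-\mu}=q_\beta(\lambda)q_\beta(\mu)$$

then yield

$$tf_{\boldsymbol\alpha}'=-tu_\kappa f_{\boldsymbol\alpha}+\frac12\sum_{j<k}\big(f_{(jk)\boldsymbol\alpha}-f_{\boldsymbol\alpha}\big)-\sum_{j,\beta}\Big(1+\nu\delta_{\beta0}+\tfrac12\#\{k\ne j:\alpha_k=\beta\}\Big)f_{\boldsymbol\alpha[j\to\beta]},\tag{12}$$

where $\boldsymbol\alpha[j\to\beta]$ has its $j$th letter replaced by $\beta$. For the vector $f=(f_\kappa)$ this reads

$$tf'=(-tU+B)f,\qquad U=\operatorname{diag}(u_\kappa).\tag{13}$$

The entries of $B$ lie in $\frac12\mathbb Z$ and do not depend on $x_i$, $a$ or $b$.

Since $1=\sum_\alpha q_\alpha/q'(s_\alpha)$, diagonalizing $S$ shows that $\langle1\rangle$ is a linear combination of the $f_\kappa$. By (7), (8) and (13), the $f_\kappa$ form a basis of $V_{\mathbf l}$.

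We say that two tables are related by an *exchange* if they differ only by replacing a $2\times2$ submatrix $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, or conversely. For such a pair,

$$B_{\kappa\kappa'}=B_{\kappa'\kappa}=\tfrac12,\qquad B_{\kappa\kappa}=B_{\kappa'\kappa'} .\tag{14}$$

Indeed, exactly one transposition in (12) leads from one table to the other. A diagonal entry of $B$ depends only on the column sums $m_\alpha$ and on the number of transpositions that change the table. That number is $\frac12(N^2-\sum l_i^2-\sum m_\alpha^2+\sum\kappa_{i\alpha}^2)$, which an exchange preserves.

The system (13) has the formal fundamental matrix

$$\Psi=M\,t^Re^{-tU},\qquad M=\sum_{k\ge0}M_kt^{-k},\qquad M_0=1,$$

where $R$ is the diagonal part of $B$ and

$$[U,M_{k+1}]=(B+k)M_k-M_kR,\qquad k(M_k)_{\kappa\kappa}=-\sum_{\tau\ne\kappa}B_{\kappa\tau}(M_k)_{\tau\kappa}.\tag{15}$$

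Its entries lie in the field $\mathcal U$ obtained from $\mathbb C((t^{-1/2}))$ by adjoining the $2p$ independent symbols $e^{-tx_ia}$ and $e^{-tx_ib}$. The constants of $\mathcal U$ are $\mathbb C$ [16].

## III. Removing Pairs of Degenerate Eigenvalues

Let $\mathbf e_i$ be the $i$th unit vector. In Section III A we prove that

$$e^{-2tx_is_\alpha}\,V_{\mathbf l-2\mathbf e_i}\subset V_{\mathbf l}\qquad(l_i\ge2,\ \alpha=0,1,2).\tag{16}$$

Section III B turns these inclusions into the upper bounds.

### A. Localization

Suppose that the first two coordinates belong to block $i$. Rotations of this plane act on $S$ by conjugation and preserve $Q$ and $w$. We split $S=Y+Z$, where $Y=\mu1_2\oplus S'$ is the fixed part. The remainder $Z$ ranges over $\mathbb R^{2r}$ with $r=N-1$, on which the circle acts with weights $2,1,\dots,1$. Because of the degeneracy,

$$\operatorname{tr}XS=2x_i\mu+\operatorname{tr}X'S'$$

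does not depend on $Z$. Here $X'$ belongs to the multiplicities $\mathbf l-2\mathbf e_i$.

We claim that for $K=N+2$ there is a polynomial $P$ such that, for all $Y$,

$$\int P(Y+Z)\,w(Y+Z)\,dZ=Q(Y)^Kw(Y).\tag{17}$$

Let $d$ be the exterior derivative in $Z$, and let $\iota$ be contraction with the generator of the rotations. We construct invariant $2k$-forms

$$\omega_k=Q^{K-k}w\,\eta_k\quad(0\le k\le r),\qquad \eta_0=1,\qquad\iota\omega_{k+1}=d\omega_k,$$

where $\eta_k$ has coefficients polynomial in $(Y,Z)$.

Given $\omega_k$ with $k<r$, we have $d\omega_k=Q^{K-k-1}w\,\eta$ for an invariant polynomial form $\eta$, because $\det S$ divides $Q$. Invariance gives $\iota\,d\omega_k=-d\,\iota\omega_k=0$, so $\iota\eta=0$. The components of the generator are linear coordinates for $Z$. Their Koszul complex is exact in positive degrees, and hence $\eta=\iota\eta_{k+1}$ for a polynomial form $\eta_{k+1}$. Averaging over the circle makes it invariant.

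For fixed $Y$, the $\omega_k$ are of class $C^2$, since $K-k\ge3$. They have compact support, since $S\ge0$ there and $\operatorname{tr}S$ is fixed. The localization formula [13] gives

$$\int\omega_r=\pm\tfrac12(2\pi)^r\,\omega_0\big|_{Z=0}.$$

Its usual proof needs no more regularity than we have. If $\theta$ is an invariant, dilation-invariant one-form with $\iota\theta=1$, then $\omega_r=-d\big(\theta\wedge\sum_{k<r}(d\theta)^k\wedge\omega_{r-1-k}\big)$ away from the origin. In Stokes' theorem on a shrinking sphere, only $k=r-1$ survives. This proves (17).

We multiply (17) by $\mu^je^{-t\operatorname{tr}XS}$ and integrate over $Y$. As $\mu$ is a polynomial in $S$, we find

$$g^{(j)}(t)\,\langle Q^K\rangle_{\mathbf l-2\mathbf e_i}\in V_{\mathbf l}\quad(j\ge0),\qquad g(t)=\int_Iq(\mu)^{2K}\mu^{2\nu}e^{-2tx_i\mu}\,d\mu .$$

The factor $q^{2K}\mu^{2\nu}$ is a nonzero polynomial. Therefore $g=\sum_\alpha g_\alpha(t)e^{-2tx_is_\alpha}$ with three nonzero rational functions $g_\alpha$. Each of the three exponentials is then a $\mathbb C(t)$-linear combination of the $g^{(j)}$. Thus $e^{-2tx_is_\alpha}\langle Q^K\rangle_{\mathbf l-2\mathbf e_i}$ lies in $V_{\mathbf l}$. Differentiating and using (8) gives (16).

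### B. Upper bounds

Column $\kappa$ of $\Psi$ defines a $\mathbb C(t)$-linear map $\psi_\kappa:V_{\mathbf l}\to\mathcal U$ by $f_\tau\mapsto\Psi_{\tau\kappa}$. It commutes with differentiation and takes values in $e^{-tu_\kappa}\mathbb C((t^{-1/2}))$.

Let $V'\subset V_{\mathbf l}$ be a subspace closed under differentiation. Since $\Psi$ is invertible, at least $\dim V'$ of the $\psi_\kappa$ are nonzero on $V'$. The nonzero restrictions carry different exponentials, so they are linearly independent solutions of a system of rank $\dim V'$. They therefore form a basis of its solutions, and

$$\dim V'=\#\{\kappa:\psi_\kappa|_{V'}\ne0\}.\tag{18}$$

Iterating (16) and comparing exponentials, we obtain for $2j\le l_i$

$$\psi_\kappa\ne0\ \text{ on }\ e^{-2jtx_is_\alpha}V_{\mathbf l-2j\mathbf e_i}\quad\Longleftrightarrow\quad\kappa_{i\alpha}\ge2j.\tag{19}$$

By (18) and (19), the sum of all the subspaces (16) has codimension $\prod_i\binom3{l_i}$ in $V_{\mathbf l}$. This is the number of tables with entries in $\{0,1\}$.

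Let $\mathcal K$ be generated over $\mathbb C(t)$ by the $2p$ functions $e^{-2tx_ia}$ and $e^{-2tx_ib}$. We run through all $\mathbf l$ with $l_i\le l$ and $l_i\equiv l\pmod 2$, in order of increasing $N$. Each $V_{\mathbf l}$ adds at most $\prod_i\binom3{l_i}$ dimensions to the $\mathcal K$-span of its predecessors. Hence

$$\dim_{\mathcal K}\mathcal KV_{(l,\dots,l)}\le\Big(\sum_{j\equiv l\ (\mathrm{mod}\ 2)}\binom3j\Big)^p=4^p .$$

This gives the upper bound in (5). The one in (4) follows from (7).

For $l\ge2$, Eq. (16) shows that the field $\mathbb C(t)(V_{(l,\dots,l)})$ contains $\mathcal K$ and all the $V_{\mathbf l}$ just listed. It is generated by $\mathcal K$ and those with all $l_i\le3$. For fixed $x_i$ and $\nu$, it thus depends only on the parity of $l$. Raising $\nu$ by an integer replaces $V_{\mathbf l}$ by a subspace of the same dimension, and so leaves it unchanged. Finally, the substitution $t\to t/l$ removes the dependence of $x_i$ on $l$. With (6), this proves the coincidence of differential fields stated in the introduction.

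## IV. The Differential Galois Group

In Section IV A we reduce the lower bounds to finding diagonal matrices in the Galois Lie algebra. Section IV B produces off-diagonal elements from Bessel's equation, and Section IV C combines them. In Section IV D their commutators supply the diagonal matrices.

### A. Links between saddle points

Let $G$ be the differential Galois group of (13), acting by $\Psi\mapsto\Psi g$. Let $\mathfrak g$ be its Lie algebra and $\mathfrak d\subset\mathfrak g$ the subspace of diagonal matrices. We first show that

$$\operatorname{ord}E_l\ge\dim\mathfrak d\qquad\text{for }\mathbf l=(l,\dots,l).\tag{20}$$

An isomorphism between the analytic and formal Picard–Vessiot fields sends $f$ to $\Psi v$ for a constant vector $v$. The subgroup fixing $\mathbb C(t)(V_{\mathbf l})$ is the stabilizer of $v$. Thus $\operatorname{ord}E_l=\dim Gv$.

The orbit $Gv$ spans the whole space. Otherwise its span, multiplied by $\Psi$, would generate a proper $G$-stable subspace containing $\Psi v$. Such a subspace is defined over $\mathbb C(t)$, which contradicts the linear independence of the $f_\kappa$.

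The algebraic functions in the Picard–Vessiot field branch only at $0$ and $\infty$. They lie in $\mathcal U$, and hence in $\mathbb C(t^{1/2})$. The component group $G/G^\circ$ is therefore generated by $t^{1/2}\mapsto-t^{1/2}$, which acts by a diagonal matrix. It follows that no coordinate vanishes identically on the irreducible variety $G^\circ v$. At a point $v'$ of it with no zero coordinate, $\dim\mathfrak gv'\ge\dim\mathfrak dv'=\dim\mathfrak d$. This proves (20).

We return to general $\mathbf l$. Rescaling the exponential symbols in $\mathcal U$ gives automorphisms, so

$$\operatorname{diag}(\kappa_{i\beta})_{\kappa\in\mathcal T_{\mathbf l}}\in\mathfrak g\qquad(\beta=1,2).\tag{21}$$

Consequently $\mathfrak g=\bigoplus_\delta\mathfrak g_\delta$, where the matrices in $\mathfrak g_\delta$ have nonzero entries only at positions $(\kappa+\delta,\kappa)$.

We write $\sigma\to\tau$, and speak of a *link*, if $A_{\tau\sigma}\ne0$ for some $A\in\mathfrak g$. We may then take $A\in\mathfrak g_{\tau-\sigma}$. Links obey three rules.

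1. **If $\sigma\to\tau$, then $\lfloor\tau_{i\alpha}/2\rfloor\le\lfloor\sigma_{i\alpha}/2\rfloor$ for all $i,\alpha$.** The solutions vanishing on the subspace in (19) form a $G$-stable space. It is spanned by the $\psi_\kappa$ with $\kappa_{i\alpha}<2j$.

2. **If $\sigma\to\rho\to\tau$, and there is no link from $\sigma$ to $\sigma+\tau-\rho$, then $\sigma\to\tau$.** Take $A\in\mathfrak g_{\rho-\sigma}$ and $A'\in\mathfrak g_{\tau-\rho}$ realizing the two links. Column $\sigma$ of $A'$ vanishes, so $[A',A]_{\tau\sigma}=A'_{\tau\rho}A_{\rho\sigma}\ne0$.

3. **A link persists when the multiplicities are raised by even numbers and these numbers are added to column $0$ of both tables.** By (16) with $s_0=0$, the smaller space lies in the larger one. By (19), its formal solutions are, up to nonzero scalars, the restrictions of those of the padded tables. The larger Galois group maps onto the smaller one.

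### B. Reduction to Bessel's equation

We now show that

$$\kappa\to\kappa'\quad\text{whenever }\kappa,\kappa'\text{ are related by an exchange.}\tag{22}$$

Let $\delta=\kappa'-\kappa$ have entries $+1$ at $(i,\beta),(j,\alpha)$ and $-1$ at $(i,\alpha),(j,\beta)$. We choose the labels so that $\beta\ne0$. Put

$$c=u_{\kappa'}-u_\kappa=(x_i-x_j)(s_\beta-s_\alpha),\qquad z=ct .$$

Replacing $t^R$ by $z^R$ in $\Psi$ conjugates $\mathfrak g$ by a diagonal matrix, which does not affect links. By (15), the coefficients of $M$ as a series in $1/z$ are polynomials over $\mathbb Q$ in the ratios $c/(u_\sigma-u_\tau)$.

We take the limit $x_i\to x_j$, $s_\alpha\to s_\beta$ algebraically. The order of vanishing along $\{x_i=x_j,\ s_\alpha=s_\beta\}$ is a valuation of $\mathbb Q(x_1,\dots,x_p,a,b)$. Extend it to $\mathbb C$, with valuation ring $\mathcal O$. The residue field has characteristic zero and cardinality at most that of $\mathbb C$, so it embeds in $\mathbb C$. We obtain a homomorphism $\pi:\mathcal O\to\mathbb C$ whose kernel is the maximal ideal.

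Each $u_\sigma-u_\tau$ is bilinear in $x$ and $(a,b)$. It vanishes to second order only if it is a multiple of $c$. For $\sigma\ne\tau$ we therefore have

$$\pi\Big(\frac{c}{u_\sigma-u_\tau}\Big)=\begin{cases}1/k,&\sigma-\tau=k\delta,\\0,&\sigma-\tau\notin\mathbb Z\delta.\end{cases}$$

Let $\bar B$ retain those entries of $B$ with $\sigma-\tau\in\mathbb Z\delta$, and let $\bar U=\operatorname{diag}(\sigma_{i\beta})_\sigma$. Applying $\pi$ to (15) shows that $\bar\Psi=\pi(M)z^Re^{-z\bar U}$ is a block diagonal fundamental matrix of

$$z\bar\Psi'=(-z\bar U+\bar B)\bar\Psi .$$

Denote its Galois group by $\bar G$ and the Lie algebra by $\bar{\mathfrak g}$.

The two tables $\kappa,\kappa'$ form one block. By (14), after removing a power of $z$ this block reads

$$zy_0'=\tfrac12(y_1-y_0),\qquad zy_1'=-zy_1+\tfrac12(y_0-y_1).$$

The function $y=e^{z/2}(y_0+y_1)$ solves $y''+y'/z=y/4$. This is Bessel's equation of order zero in the variable $\imath z/2$, with Galois group $\mathrm{SL}_2$ [17]. Hence some $\bar A\in\bar{\mathfrak g}$ has $\bar A_{\kappa'\kappa}\ne0$.

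It remains to transfer this to $\mathfrak g$. Each $\mathfrak g_{\delta'}$ has a basis with entries in $\mathcal O$ whose coordinate matrix contains an identity submatrix. One obtains it by normalizing a maximal minor of least valuation. Let $A_1,\dots,A_m$ be the union of these bases. The $\pi(A_k)$ are linearly independent, and their span $\mathfrak h$ contains $\bar U$ by (21).

The span of $\Psi\mathfrak g\Psi^{-1}$ is $G$-stable, so the ratios of its Plücker coordinates lie in $\mathbb C(z)$. Conjugation by $e^{-tU}$ only rescales each $A_k$. Thus

$$\mathcal P=\bigwedge_{k=1}^m Mz^RA_kz^{-R}M^{-1}$$

is proportional to a polynomial vector $\mathcal P_1(z)$. We normalize $\mathcal P_1$ to have coefficients in $\mathcal O$ and $\pi(\mathcal P_1)\ne0$. The coefficients of $\mathcal P$ lie in $\mathcal O$ as well, and $\pi(\mathcal P)\neq0$. Proportionality means the vanishing of $2\times2$ minors, so it survives the application of $\pi$.

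The span of $\bar\Psi\mathfrak h\bar\Psi^{-1}$ therefore has rational Plücker ratios and is $\bar G$-stable. In other words, $\bar G$ normalizes $\mathfrak h$. Hence $[\bar U,\bar A]\in\mathfrak h$, and its $(\kappa',\kappa)$ entry is $\bar A_{\kappa'\kappa}\ne0$. Some $\pi(A_k)$, and thus some $A_k$, has a nonzero entry in this position. This proves (22).

### C. Words in three letters

Fix $J\subset\{1,\dots,p\}$. For $l=1$ we only allow $J=\{1,\dots,p\}$. We identify a word $\sigma\in\{0,1,2\}^J$ with a table of zeros and ones as follows.

- For odd $l$, row $i\in J$ has a single one, in column $\sigma_i$. The other rows are $(1,1,1)$.
- For even $l$, row $i\in J$ has a single zero, in column $\sigma_i$. The other rows are $(0,0,0)$.

The row sums depend only on $J$. They are at most $l$ and have the parity of $l$. We work with these multiplicities and claim that

$$\sigma\to\tau\quad\text{if }\sigma\text{ contains all three letters and }\tau\ne\sigma\text{ is a rearrangement of }\sigma .\tag{23}$$

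Let $\mathcal L$ consist of $\sigma$ and its rearrangements $\rho$ with $\sigma\to\rho$. It suffices to show that $\mathcal L$ is closed under swapping two different letters. Such a swap is an exchange, so (22) settles the swaps of $\sigma$ itself.

Let $\rho\in\mathcal L\setminus\{\sigma\}$, and call a site $i$ *misplaced* if $\rho_i\ne\sigma_i$. Suppose that $\tau$ arises from $\rho$ by a swap involving a misplaced site $i$. The entry of $\sigma+\tau-\rho$ at $(i,\rho_i)$ is $-1$ for odd $l$ and $2$ for even $l$. In the first case this array is not a table. In the second, rule 1 excludes a link from $\sigma$ to it. Rule 2 gives $\tau\in\mathcal L$.

Now suppose that neither $i$ nor $j$ is misplaced, and that they hold letters $\alpha\ne\beta$. Let $\gamma$ be the third letter. If a misplaced site $k$ holds $\gamma$, we perform the swaps $(k,i)$, $(i,j)$, $(j,k)$. Each moves $\gamma$ away from a misplaced site, so each stays in $\mathcal L$. Their net effect is the swap $(i,j)$.

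If no misplaced site holds $\gamma$, take any misplaced $k$. All copies of $\gamma$ are then in their original places, so $\sigma_k\ne\gamma$. We swap a copy of $\gamma$ into $k$, proceed as before, and swap it back. Every step involves a misplaced site. This proves (23).

This argument needs three letters, and hence both endpoints of the gap. For the largest eigenvalue there are only two.

### D. Lower bounds

We return to $\mathbf l=(l,\dots,l)$. For a word $\sigma$ on $J$, let $\hat\sigma\in\mathcal T_{\mathbf l}$ be its table padded by even numbers in column $0$.

Call two words on $J$ *opposite* if they are rearrangements of each other, contain all three letters, and differ at every site. For opposite $\sigma,\tau$, rule 3 and (23) give $\hat\sigma\to\hat\tau\to\hat\sigma$. Put $\delta=\hat\tau-\hat\sigma$, and choose $A\in\mathfrak g_\delta$ and $A'\in\mathfrak g_{-\delta}$ realizing these links. With $P_\kappa$ denoting the coordinate projections,

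$$H^{\sigma\tau}=[A,A']=\sum_\kappa A_{\kappa+\delta,\kappa}\,A'_{\kappa,\kappa+\delta}\,(P_{\kappa+\delta}-P_\kappa)\ \in\ \mathfrak d .\tag{24}$$

A term survives only if $\kappa$ and $\kappa+\delta$ are linked in both directions. By rule 1 they then have the same entries after halving and rounding down. Thus $(\kappa\bmod2)+\delta$ has entries in $\{0,1\}$.

In each row $i\in J$, the array $\delta$ has one entry $+1$ and one entry $-1$. This determines two entries of that row of $\kappa\bmod2$, and the parity of $l$ determines the third. On the rows in $J$ we therefore have $\kappa\equiv\sigma$ and $\kappa+\delta\equiv\tau$ modulo $2$.

Consider the diagonal entry of (24) at $\hat\rho$, where $\rho$ is a word on a set $J'$. It vanishes unless $J'\supset J$. For $J'=J$, it is a nonzero constant times $1_{\{\rho=\tau\}}-1_{\{\rho=\sigma\}}$. The family (24) is thus block triangular with respect to inclusion, and

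$$\dim\mathfrak d\ \ge\ \sum_J\dim\operatorname{span}\{1_\tau-1_\sigma:\ \sigma,\tau\text{ opposite words on }J\}.\tag{25}$$

Call a word of length $k$ *balanced* if each letter occurs at most $k/2-1$ times. Each letter then occurs at least twice.

Let two balanced words differ by swapping $\alpha$ and $\beta$ at sites $i,j$. They have a common opposite word, built as follows. Place the third letter at both $i$ and $j$. On the other $k-2$ sites, a letter of multiplicity $m$ has at most $m$ copies to be placed and at least $k-2-m\ge m$ permitted sites. Any two different letters together are permitted everywhere. Hall's theorem provides the placement.

All rearrangements of a balanced word are therefore connected through opposite pairs. For $|J|=k$, the corresponding term of (25) is at least

$$c_k=\sum_{\substack{m_0+m_1+m_2=k\\0\le m_\alpha\le k/2-1}}\Big(\frac{k!}{m_0!\,m_1!\,m_2!}-1\Big).$$

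Together with (20), this gives

$$\operatorname{ord}E_1\ge c_p,\qquad\operatorname{ord}E_l\ge\sum_{k=0}^p\binom pk c_k\quad(l\ge2).\tag{26}$$

The number of unbalanced words of length $k$ is at most

$$3\sum_{m\ge(k-1)/2}\binom km2^{k-m}\le3\sqrt2\cdot8^{k/2}.$$

The sum defining $c_k$ has at most $k^2/4\le\frac12\,8^{k/2}$ terms. Hence $c_k\ge3^k-5\cdot8^{k/2}$. Inserting this into (26) yields the lower bounds in (4) and (5).

## V. Conclusions

Under the genericity assumption (3), we determined the differential order of the gap probability to leading order in $p$, for every degeneracy. It is asymptotic to $3^p$ without degeneracy and to $4^p$ with any degeneracy. The difference is already visible in small dimensions. For $p=12$, the smaller of the two sizes simulated in Ref. [6], the order is at most $531\,441$ for $l=1$. By (26) it exceeds $3.4\times10^6$ for every $l\ge2$.

Degeneracy does produce an exact simplification. Equation (16) trades a pair of equal empirical eigenvalues for an exponential factor. This lowers the order from $\binom{l+2}{2}^p$ for linear equations to about $4^p$ for nonlinear ones, where $4$ counts the subsets of $\{0,a,b\}$ of a given parity. The lower bound shows that all further algebraic relations together save only an exponentially small fraction.

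These results concern exact finite formulas in the sense of (2). They do not restrict numerical approximation, Fredholm expansions, or integrals of Pfaffians over auxiliary variables. Nor do they bear on the asymptotic coincidence discussed in Ref. [6]. We have not determined the order for non-generic parameters or for unions of several intervals.

## Appendix A: Picard–Vessiot Theory

We use the following facts [16]. Consider a linear system over $\mathbb C(t)$ with a fundamental matrix $\Psi$ in a differential field whose constants are $\mathbb C$.

1. The field $L=\mathbb C(t)(\Psi)$ is unique up to differential isomorphism. Its differential automorphisms over $\mathbb C(t)$ act by $\Psi\mapsto\Psi g$ and form a linear algebraic group $G$.

2. The fixed field of $G$ is $\mathbb C(t)$. In particular, a $G$-stable subspace of $L^m$ has its Plücker ratios in $\mathbb C(t)$, and so is defined over $\mathbb C(t)$.

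3. If a differential subfield $L'\supset\mathbb C(t)$ is fixed pointwise by exactly the subgroup $G'$, its transcendence degree over $\mathbb C(t)$ is $\dim G-\dim G'$.

4. The fixed field of the identity component $G^\circ$ is the algebraic closure of $\mathbb C(t)$ in $L$, and its Galois group is $G/G^\circ$.

5. If $L$ contains the Picard–Vessiot field of a second system, restriction maps $G$ onto the Galois group of that system.
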